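\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\pr{\mathbb{P}}
\newcommand\eps{\varepsilon}
\newcommand\la{\lambda}
\newcommand\cA{\mathcal{A}}
\newcommand\cL{\mathcal{L}}
\newcommand\cR{\mathcal{R}}
\newcommand\one{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{The Exact Error of the Diffusion Approximation to Ruin Probabilities under Arbitrary Solvency Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the scaled Cram\'er-Lundberg model for an insurer with several dependent lines of business. Solvency may be defined by any rule under which more capital is never worse. The solvency region need not be convex or smooth, and the claims need only three moments.

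For every such rule and every horizon, finite or infinite, we determine the order of the uniform error of the diffusion approximation. Up to constants that depend on neither the rule nor the horizon, it equals the largest survival probability of the diffusion started $n^{-1/2}$ above the ruin boundary. For polyhedral rules, the classical rate $n^{-1/2}$ holds if and only if the rule is convex. For simultaneous ruin of two independent lines, the exact rate is $n^{-1/3}$. At a fixed interior surplus, by contrast, the error is always $O(n^{-1/2})$, and for ultimate ruin we find its leading term. This gives a corrected diffusion approximation for every solvency rule.
\end{abstract}

\section{Introduction}

Since Iglehart \cite{I}, actuaries have replaced a surplus process having many small claims by a Brownian motion with drift. For one line of business, the cost of doing so is well understood. Multiply the claim rate by $n$ and divide the claims by $\sqrt n$. Cohen and Young \cite{CY} constructed sub- and supersolutions of the ruin equation and showed, for a class of light-tailed claims, that the probability of ultimate ruin is then within $O(n^{-1/2})$ of its limit, uniformly in the surplus. Related one-dimensional bounds under three moments are in Nagaev \cite{N}, Kalashnikov \cite{K}, and Denisov, Tarasov, and Wachtel \cite{DTW}. First-order corrections go back to Siegmund \cite{S} and Asmussen \cite{A84}.

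The approximation is needed most when there are several lines, because exact formulas are then rare; see Avram, Palmowski, and Pistorius \cite{APP}. Much of that literature, for example D\c{e}bicki et al.\ \cite{DHJR}, starts directly from the Brownian model. Ruin can now mean that one line is negative, that all are negative at once, or that the permitted transfers cannot cover the deficits. The corresponding regions have corners and are often not convex. Cohen and Young explain their rate by the size $n^{-1/2}$ of the jumps. We ask what the jump size implies for a general rule.

Let $\psi_n$ and $\psi_D$ be the ruin probabilities of the scaled model and of the diffusion, let $K$ be the solvency region, and let $\mu$ be the vector of net incomes. We prove in Theorem \ref{thm:order} that
\begin{equation}\label{eq:intro}
\sup_{x}\big|\psi_n(T,x)-\psi_D(T,x)\big|\ \asymp\ \sup_{\xi\in\partial K}\Big(1-\psi_D\big(T,\xi+\mu/\sqrt n\big)\Big),
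\end{equation}
with constants independent of $K$ and of the horizon $T\in(0,\infty]$. The right side involves only Brownian motion, and it can be far larger than $n^{-1/2}$. We derive \eqref{eq:intro} from a pointwise bound (Theorem \ref{thm:point}), which confines any slow convergence to the vicinity of the boundary. In Theorem \ref{thm:corr}, we compute the limit of $\sqrt n(\psi_n-\psi_D)$ for ultimate ruin at every interior point.

One could instead combine a strong approximation \cite{E} with a sensitivity bound such as that of McKinlay and Borovkov \cite{MB}. That route loses a logarithm under exponential moments and a power of $n$ under three moments. We follow the comparison method of \cite{CY}. The difficulty is that the skewness of the claims produces an error at each of the $\log n$ scales between $n^{-1/2}$ and $1$. We show that these errors cancel (Lemma \ref{lem:cancel}).

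The closest earlier work is that of Varopoulos, who proved a sharp central limit theorem for centered random walks in Lipschitz domains \cite{V03,V14} and uniform bounds for the discrete Dirichlet problem \cite{V09}. Theorem \ref{thm:point} is an estimate of his type, and the use of boundary potential theory for this purpose is his. To our knowledge, those results require much stronger tail assumptions, and they do not treat ultimate ruin with drift or identify the leading term. The multidimensional overshoot corrections that we know of, such as those of Gobet and Menozzi \cite{GM} and Jiang and Kennedy \cite{JK}, concern smooth boundaries and Gaussian or rotationally symmetric steps. We also borrow the device of correcting a harmonic function by a Green potential from Denisov and Wachtel \cite{DW}. Loss of accuracy at re-entrant corners is familiar from finite-difference schemes \cite{L}.

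Section \ref{sec:model} sets up the model and the comparison lemma. Section \ref{sec:scaled} introduces the scaling and collects estimates for the diffusion. Section \ref{sec:asymp} contains the main results, and Section \ref{sec:sum} lists what remains open. Two longer proofs are in the appendices.

\section{Multi-line risk model and comparison lemma}\label{sec:model}

\subsection{Cram\'er-Lundberg model and solvency rules}

The surplus of an insurer with $d\ge1$ lines is
\[
X_t=x+bt-\sum_{i=1}^{N_t}Y_i\in\R^d .
\]
Here $N$ is a Poisson process of rate $\la$, and the $Y_i$ are independent copies of a random vector $Y\in[0,\infty)^d$, independent of $N$. A claim may affect any subset of the lines. Throughout, we assume that
\begin{equation}\label{eq:ass}
\E|Y|^3<\infty,\qquad \Sigma:=\la\E\big(YY^{\top}\big)\text{ is invertible},\qquad \mu:=b-\la\E Y\in(0,\infty)^d .
\end{equation}

Write $x\preceq y$ if $y-x\in[0,\infty)^d$. A {\it solvency rule} is a closed set $K$, with $\emptyset\ne K\ne\R^d$, such that $x\in K$ and $x\preceq y$ imply $y\in K$. Ruin occurs when $X$ leaves $K$. Define the {\it margin}
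\[
z(x)=\sup\{s\in\R: x-s\mu\in K\}.
\]
It is finite and nondecreasing, and $K=\{z\ge0\}$. Moreover,
\begin{equation}\label{eq:z}
z(x+s\mu)=z(x)+s,\qquad |z(x)-z(y)|\le\Lambda|x-y|,
\end{equation}
in which $\Lambda$ is any constant such that $y\preceq\Lambda|y|\mu$ for all $y$. Hence $\Omega=\{z>0\}$ is the region above a Lipschitz graph, with a Lipschitz constant bounded independently of $K$. On $\Omega$, the margin is comparable to the distance from $\partial K$.

\subsection{Comparison lemma}

The variable $t$ denotes the time remaining until the horizon. Define
\[
\cA f(t,x)=-\partial_tf(t,x)+b\cdot\nabla f(t,x)+\la\E\big[f(t,x-Y)-f(t,x)\big].
\]

\begin{lemma}\label{lem:comp}
Fix $T<\infty$ and a level $s_0\le z(x)$, and let $\sigma=\inf\{s:z(X_s)<s_0\}$. Let $f$ and $W$ be bounded Borel functions on $[0,T]\times\R^d$ that are continuous on $[0,T]\times\{z\ge s_0\}$ and $C^1$ near $(0,T]\times\{z\ge s_0\}$. Suppose $W\ge0$ everywhere and $|\cA f|\le-\cA W$ on $(0,T]\times\{z\ge s_0\}$. Then
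\begin{align*}
\E_x\int_0^{\sigma\wedge T}(-\cA W)(T-s,X_s)\,ds&\le W(T,x),\\
\big|f(T,x)-\E_xf(T-\sigma\wedge T,X_{\sigma\wedge T})\big|&\le W(T,x).
\end{align*}
\end{lemma}

\begin{proof}
Let $g$ be one of $W$, $W+f$, and $W-f$, so that $\cA g\le0$. Up to time $\sigma\wedge T$, the process
\[
g(T-s,X_s)-g(T,x)-\int_0^s\cA g(T-s',X_{s'})\,ds'
\]
is a compensated sum of bounded jumps arriving at rate $\la$. It is therefore a martingale. Take expectations and use $W\ge0$.
\end{proof}

\section{Scaled model and diffusion approximation}\label{sec:scaled}

As in \cite{I,CY}, replace $\la$ by $n\la$, $Y$ by $Y/\sqrt n$, and $b$ by $b_n=\mu+\sqrt n\la\E Y$. From now on, $X$ and $\cA$ refer to this model. Its diffusion approximation is $Z_t=x+\mu t+\Sigma^{1/2}B_t$. For $T\in(0,\infty]$, let $\psi_n(T,x)$ and $\psi_D(T,x)$ be the probabilities that $X$ and $Z$ leave $K$ by time $T$. Put $\varphi_n=1-\psi_n$ and $\varphi_D=1-\psi_D$.

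In all proofs, we change coordinates linearly so that $\Sigma=I$, and we carry the order $\preceq$ along. The constants $C$ and $c$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. Unless we say otherwise, they depend only on $d$, $\la$, $\mu$, and the law of $Y$.

Let $\eps=n^{-1/2}$, and let $\nu$ be $n\la$ times the law of $\eps Y$. Then $\int|y|^3\nu(dy)\asymp\eps$, and $\cA=\cL+\cR$, in which
\begin{align*}
\cL f&=-\partial_tf+\mu\cdot\nabla f+\tfrac12\Delta f,\\
\cR f(t,x)&=\int\Big(f(t,x-y)-f(t,x)+\partial_yf(t,x)-\tfrac12\partial_y^2f(t,x)\Big)\nu(dy).
\end{align*}
Here $\partial_y=y\cdot\nabla$, and $D^k$ will denote spatial derivatives of order $k$.

Let $\tau_r=\inf\{s:z(Z_s)\le r\}$ and $\tau=\tau_0$. Because $\Omega$ satisfies an exterior cone condition, $\tau$ is almost surely the time of ruin of $Z$. Define $u(t,x)=\pr_x(\tau>t)$ for $x\in\Omega$ and all real $t$, and $u(\infty,x)=\pr_x(\tau=\infty)$. Set $u=0$ off $\Omega$. Then $u=\varphi_D$ for $t>0$, and $\cL u=0$ on all of $\R\times\Omega$. Also, $u$ is nonincreasing in $t$ and nondecreasing in $x$. Write $\ell=z\wedge1$.

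\begin{lemma}\label{lem:basic}
Fix $J\ge1$ and let $0<r\le J$. The following hold, with constants that may depend on $J$ and $k$.

{\rm(a)} If $z(x)\ge r/J$, $|x'-x|\le Jr$, and $|t'-t|\le Jr^2$, then $u(t',x')\lesssim u(t,x)$.

{\rm(b)} On $\Omega$, we have $1-u\lesssim e^{-cz}$, and $u\gtrsim1$ where $z\ge1/J$. For $k\ge1$,
\[
|D^ku|\lesssim u\,\ell^{-k}e^{-cz},\qquad|\partial_tu|\lesssim u\,\ell^{-2}e^{-cz}.
\]

{\rm(c)} If $0<z(x)\le4r$, then $\pr_x(\tau\le r^2)\gtrsim1$ and
\[
u(t,x+r\mu)\lesssim\E_x\big[u(t-\tau,Z_\tau+r\mu);\,\tau\le r^2\big].
\]
\end{lemma}

\begin{proof}
(a) Consider the path that moves at constant speed from $x$ to $x+(\Lambda J+1)r\mu$ during $[0,Jr^2]$. By scaling and the Cameron-Martin formula, $Z$ stays within a small multiple of $r$ of this path with probability at least $c$. On that event, $Z$ remains in $\Omega$ and ends at a point $\succeq x'$. Hence $u(t,x)\ge c\,u(t-Jr^2,x')\ge c\,u(t',x')$.

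(b) By \eqref{eq:z},
\begin{equation}\label{eq:drift}
z(Z_s)\ge z(x)+s-\Lambda|B_s|.
\end{equation}
This gives $1-u\lesssim e^{-cz}$, and (a) then gives the lower bound. For the derivatives, use (a) and interior estimates for $\cL$ on cylinders of radius $c\ell$. Apply them to $u$ when $z\le1$ and to $1-u$ otherwise.

(c) Following the direction $-\mu$ instead, we see that with probability at least $c$ we have $\tau\le r^2$ and $|Z_\tau-x|\le Cr$. On that event, apply (a) at the point $Z_\tau+r\mu$, whose margin is $r$.
\end{proof}

Define the Green operator
\[
GF(t,x)=\E_x\int_0^{\tau\wedge t}F(t-s,Z_s)\,ds ,
\]
with $GF=0$ for $t\le0$ and off $\Omega$. Thus $\cL GF=-F\one_{\{t>0\}}$ in $\R\times\Omega$. The value $t=\infty$ is allowed, and all functions are then independent of time. Let $A_r=\{r/2\le z\le4r\}$.

\begin{lemma}\label{lem:green}
For $0<r\le J$, with constants that may depend on $J$,
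\begin{equation}\label{eq:layer}
G[u\one_{A_r}]\lesssim\frac{r^3\,u\,e^{-cz}}{z\vee r}.
\end{equation}
For each $c>0$, there is $c'>0$ such that
\begin{equation}\label{eq:far}
G\big[e^{-cz}\one_{\{z\ge1\}}\big]\lesssim u\,e^{-c'z}.
\end{equation}
If $r\le R\le\ell(x)/5$, then at $(t,x)$, for finite $t$,
\begin{equation}\label{eq:late}
G\big[u\one_{A_r}\one_{\{t\le R^2\}}\big]\lesssim r^3R\,\ell^{-2}u\,e^{-cz}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}(c) and the Markov property,
\begin{align*}
G[u\one_{A_r}](t,x)&\lesssim r^2\,\E_x\big[u(t-\tau,Z_\tau+r\mu);\,\tau\le t+r^2\big]\\
&=r^2\big(u(t,x+r\mu)-u(t+r^2,x)\big).
\end{align*}
The equality holds because $Z+r\mu$ cannot be ruined before $Z$. Parts (a) and (b) now give \eqref{eq:layer} when $z(x)\ge r/2$. When $z(x)<r/2$, stop $Z$ on reaching $A_r$ and use the martingale property of $u$.

For small $c'$, \eqref{eq:drift} gives $\E_xe^{-c'z(Z_s)}\lesssim e^{-c'z(x)-c's/2}$. This proves \eqref{eq:far} when $z(x)\ge1$. The same stopping argument covers $z(x)<1$.

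For \eqref{eq:late}, let $P=\pr_x(|\tau-t|\le2R^2)$. By Lemma \ref{lem:basic}(a) and (b), $P\lesssim R^2\ell^{-2}ue^{-cz}$. The first assertion of Lemma \ref{lem:basic}(c) gives
\begin{equation}\label{eq:crude}
G\big[\one_{A_{r'}}\one_{\{t\le2R^2\}}\big](t,x)\lesssim (r')^2P,\qquad r'\le R.
\end{equation}
For $\theta\in[R^2,2R^2]$, let $\varsigma$ be the first time $s\ge(t-\theta)^+$ at which $z(Z_s)\le4R$. By \eqref{eq:layer} and the strong Markov property, the left side of \eqref{eq:late} is at most
\[
Cr^3\,\E_x\big[1/z(Z_\varsigma);\,\varsigma<\tau\wedge t\big].
\]
By Lemma \ref{lem:basic}(c), the event $z(Z_\varsigma)=4R$ contributes at most $CP/R$ to this expectation. Otherwise $\varsigma=t-\theta$. Averaging over $\theta$ and using \eqref{eq:crude} for $r'=R,R/2,\dots$ bounds that contribution by $CR^{-2}\sum r'P\lesssim P/R$.
\end{proof}

We need smooth cutoffs. For $r>0$, let $z_r$ be a mollification of $z$ at radius $r/(4\Lambda)$. Then
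\[
|z_r-z|\le r/4,\qquad\mu\cdot\nabla z_r=1,\qquad|D^kz_r|\lesssim r^{1-k}\quad(k\ge1).
\]
Fix a smooth nondecreasing $\eta$ that equals $0$ on $(-\infty,5/4]$ and $1$ on $[7/4,\infty)$, and put $\eta_r=\eta(z_r/r)$. Thus $\eta_r=0$ for $z\le r$, $\eta_r=1$ for $z\ge2r$, and $|D^k\eta_r|\lesssim r^{-k}$.

The next lemma is the central estimate. Summing \eqref{eq:layer} over dyadic layers would give it only with an extra factor $\log(\ell/r)$. Its proof is in Appendix \ref{app:A}.

\begin{lemma}\label{lem:cancel}
For every unit vector $v$, every $r>0$, and every $t\in(0,\infty]$,
\[
\big|G[\eta_r\,\partial_v^3u]\big|\lesssim\frac{u\,e^{-cz}}{z\vee(r\wedge1)} .
\]
\end{lemma}

\section{Asymptotic analysis}\label{sec:asymp}

We construct a corrector $w$ and a barrier $W$ such that $u+w+CW$ and $u+w-CW$ are a supersolution and a subsolution for $\cA$ outside a thin boundary layer. Let $\eps\le a\le1$, and define
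\begin{align*}
\Theta(r)&=\int|y|^2\Big(1\wedge\frac{|y|^2}{r^2}\Big)\nu(dy),\qquad
\eps_a=\int|y|^3\Big(1\wedge\frac{|y|}{a}\Big)\nu(dy)+\frac{\eps^2}{a},\\
M&=u\,\Big(\frac{\Theta(z)}{z^2}+\frac{a\eps_a}{z^4}\Big).
\end{align*}
Summing geometric series under the integral gives
\begin{equation}\label{eq:sum}
\sum_{r=a,2a,4a,\dots}r\,\Theta(r)\lesssim\eps_a\lesssim\eps .
\end{equation}

We say that $f$ has {\it size} $\gamma$ if $f=0$ off $\Omega$ and, on $\Omega$,
\[
|D^kf|\le\frac{\gamma\,u\,z^{-k}}{(z\vee a)(1+z)},\qquad k=0,1,2,3 .
\]
For such $f$,
\begin{equation}\label{eq:R}
|\cR f|\lesssim\frac\gamma a\,\frac{u\,\Theta(z)}{z^2}+\frac{\gamma\eps u}{z^4}\le\frac\gamma\eps M\qquad\text{on }\{z\ge2a\}.
\end{equation}
Indeed, claims are nonnegative, so $u(t,x-\theta y)\le u(t,x)$ for $\theta\ge0$ and $\nu$-almost every $y$. If $|y|\le z/(2\Lambda)$, Taylor's formula bounds the integrand of $\cR f$ by $C\gamma|y|^3u/z^4$. For larger $y$, each of its four terms is at most $C(\gamma/a)u|y|^2/z^2$.

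We will verify sizes as follows. Let $g=\gamma ue^{-cz}/(z\vee a)$. By Lemma \ref{lem:basic}(a), $g$ varies by a bounded factor on cylinders of radius $c\ell$. Interior estimates for $\cL$ therefore show that
\begin{equation}\label{eq:size}
|GF|\lesssim g\ \text{ and }\ |D^kF|\lesssim g\,\ell^{-2-k}\ (k\le3)\quad\Longrightarrow\quad GF\text{ has size }C\gamma .
\end{equation}

The corrector removes the third-order term of each claim, down to the scale of that claim. Put $r(y)=a\vee2\Lambda|y|$ and
\begin{equation}\label{eq:w}
F=-\frac16\int\eta_{r(y)}\,\partial_y^3u\;\nu(dy),\qquad w=GF .
\end{equation}

\begin{proposition}\label{prop:w}
The function $w$ has size $C\eps$, and $|\cA(u+w)|\lesssim M$ on $\{t>0,\,z\ge2a\}$.
\end{proposition}

\begin{proof}
The first assertion follows from Lemma \ref{lem:cancel}, Lemma \ref{lem:basic}(b), and \eqref{eq:size}. Next, $\cA(u+w)=(\cR u-F)+\cR w$, and $|\cR w|\lesssim M$ by \eqref{eq:R}.

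Consider the integrand of $\cR u-F$. If $2r(y)\le z$, then $\eta_{r(y)}=1$, and the integrand is a Taylor remainder of order $|y|^4u/z^4$. If $2r(y)>z$, then $|y|>z/(4\Lambda)$, and every term is $O(u|y|^2/z^2)$. This includes the cubic term, because $\eta_{r(y)}$ vanishes unless $|y|<z/(2\Lambda)$. Thus $|\cR u-F|\lesssim u\,\Theta(z)/z^2$.
\end{proof}

\begin{proposition}\label{prop:W}
There is $L_0\ge1$ with the following property. If $L_0\eps\le a\le1$, there is a function $W\ge0$ of size $C\eps_a$ such that $\cA W\le-M/2$ on $\{t>0,\,z\ge2a\}$.
\end{proposition}

\begin{proof}
We first treat large margins. Choose a smooth nonincreasing $\zeta$ that equals $1$ on $(-\infty,1/2]$, equals $0$ on $[3,\infty)$, and has $\zeta'<0$ on $[3/4,9/4]$. Let
\[
\Phi=\eta_1\sum_{R=1,2,4,\dots}R^{-2}\zeta(z_R/R).
\]
Then $\Phi=0$ for $z\le1$, $|D^k\Phi|\lesssim z^{-2-k}$, and $\mu\cdot\nabla\Phi\le-cz^{-3}$ for $z\ge2$. Hence there is a constant $J$ such that $\cL\Phi\le-cz^{-3}$ for $z\ge J$.

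The function $\chi_r=\eta_{r/2}-\eta_{2r}$ is nonnegative, is supported in $A_r$, and equals $1$ for $r\le z\le2r$. Summing over $r=a,2a,4a,\dots$ with $r\le J$, set
\[
W=C_1\eps_a\Phi+\sum_r\beta_r\,r^{-3}G[\chi_ru],\qquad
\beta_r=r\Theta(r)+\frac{a\eps_a}{r}+C_2\eps_a\one_{\{r\ge1/2\}} .
\]
By \eqref{eq:sum}, $M\lesssim\eps_az^{-3}$ for $z\ge1$. So a large $C_1$ gives $\cL W\le-M$ for $z\ge J$. On $\{r\le z\le2r\}$, the first two terms of $\beta_r$ contribute at least $M$ to $-\cL W$. A large $C_2$ absorbs $C_1\eps_a\cL\Phi$ on $\{1\le z\le J\}$. Thus $\cL W\le-M$ on $\{z\ge a\}$.

Because $\sum\beta_r\lesssim\eps_a$, \eqref{eq:layer} and \eqref{eq:size} show that $W$ has size $C\eps_a$. The first inequality in \eqref{eq:R} then gives $|\cR W|\le C(\eps/a)M$. This is at most $M/2$ if $L_0$ is large.
\end{proof}

The two propositions yield our pointwise bound.

\begin{thm}\label{thm:point}
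Assume \eqref{eq:ass}. There are $C$ and $n_0$ such that, for every solvency rule $K$, every $T\in(0,\infty]$, every $x\in K$, and every $n\ge n_0$,
\begin{equation}\label{eq:point}
\big|\psi_n(T,x)-\psi_D(T,x)\big|\le\frac{C\,\varphi_D\big(T,x+\mu/\sqrt n\big)}{\big(1+\sqrt n\,z(x)\big)\big(1+z(x)\big)} .
\end{equation}
\end{thm}

\begin{proof}
It suffices to treat finite $T$ and then let $T\to\infty$. Take $a=L_0\eps\le1$ and $\sigma=\inf\{s:z(X_s)<2a\}$. Suppose first that $z=z(x)\ge2a$, and write
\[
E=\frac{\eps\,u(T,x)}{z(1+z)},\qquad I=\E_x\big[u(T-\sigma,X_\sigma);\,\sigma\le T\big].
\]
We have $u+w=1$ on $\{0\}\times\Omega$ and $|w|\lesssim u$ everywhere. Lemma \ref{lem:comp}, applied to $u+w$ and a multiple of $W$, gives
\begin{equation}\label{eq:step}
\big|u(T,x)-\pr_x(\sigma>T)\big|\lesssim E+I .
\end{equation}

To bound $I$, run the process $X'=X+3a\mu$ with horizon $T+a^2$. Only paths with $z(X_\sigma)>0$ contribute to $I$. On these paths, $z(X')\ge5a$ before $\sigma$, and $3a<z(X'_\sigma)\le5a$. By Doob's inequality, with conditional probability at least $1/2$, $X'$ moves by less than $a/\Lambda$ during the next $ca^2$ units of time. During that time $2a\le z(X')\le6a$, and Lemma \ref{lem:basic}(a) gives
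\[
M(T+a^2-s,X'_s)\gtrsim\eps_a\,a^{-3}\,u(T-\sigma,X_\sigma).
\]
The first inequality of Lemma \ref{lem:comp} now yields
\[
\frac{\eps_a}{a}\,I\lesssim W(T+a^2,x+3a\mu)\lesssim\frac{\eps_a\,u(T,x)}{z(1+z)} .
\]
Hence $I\lesssim E$.

By \eqref{eq:z}, $\pr_x(\sigma>T)=\varphi_n(T,x-2a\mu)$. For arbitrary $x\in K$, apply \eqref{eq:step} at $x+2a\mu$. By Lemma \ref{lem:basic}(a), the right side of \eqref{eq:point} bounds $|\varphi_n(T,x)-u(T,x+2a\mu)|$. It also bounds $u(T,x+2a\mu)-u(T,x)$, by Lemma \ref{lem:basic}(a) if $z(x)\le a$ and by Lemma \ref{lem:basic}(a) and (b) otherwise.
\end{proof}

Next, we show that the worst case of \eqref{eq:point} is attained for every rule. Define
\[
\omega_K(T,r)=\sup_{\xi\in\partial K}\varphi_D(T,\xi+r\mu).
\]

\begin{thm}\label{thm:order}
Assume \eqref{eq:ass}. There are $c,C>0$ and $n_0$ such that, for every solvency rule $K$, every $T\in(0,\infty]$, and every $n\ge n_0$,
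\[
c\,\omega_K\big(T,n^{-1/2}\big)\le\sup_{x\in K}\big|\psi_n(T,x)-\psi_D(T,x)\big|\le C\,\omega_K\big(T,n^{-1/2}\big).
\]
\end{thm}

\begin{proof}
Write $\omega=\omega_K(T,\eps)$, and let $\xi\in\partial K$.

{\it Lower bound.} By Theorem \ref{thm:point} and Lemma \ref{lem:basic}(a), there is a constant $L\ge1$ such that $\varphi_n(T,\xi+L\eps\mu)\ge\frac12u(T,\xi+L\eps\mu)$. Because $\Sigma$ is invertible, every line has a positive mean claim, so $b_n\succeq c\sqrt n\mu$. With probability $e^{-\la L/c}$, no claim arrives before time $L/(cn)$. The surplus started at $\xi$ is then $\succeq\xi+L\eps\mu$. Therefore $\varphi_n(T,\xi)\gtrsim u(T,\xi+\eps\mu)$, whereas $\varphi_D(T,\xi)=0$.

{\it Upper bound.} By \eqref{eq:point}, it suffices to prove that
\begin{equation}\label{eq:sub}
u(T,\xi+k\eps\mu)\lesssim k\omega,\qquad k=1,2,\dots
\end{equation}
Let $r=c_0(\sqrt T\wedge1)$, with $c_0$ small. Let $P_r(x)$ be the probability that $z(Z)$ reaches $[r,\infty)$ before ruin. For finite $T$, summing \eqref{eq:layer} over layers gives
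\[
T\,\pr_x\big(\tau>T,\ z(Z)<r\text{ on }[0,T]\big)\le G[u\one_{\{z\le r\}}](T,x)\le Cr^2u(T,x)\le\tfrac12Tu(T,x).
\]
Also, $u(T,\cdot)\gtrsim1$ on $\{z\ge r/4\}$ by Lemma \ref{lem:basic}. Consequently,
\begin{equation}\label{eq:reach}
P_{r/2}(x)\lesssim u(T,x)\le2P_r(x),
\end{equation}
and this extends to $T=\infty$.

Suppose $k\eps\le r/2$. A path that starts at margin $k\eps$ and reaches $r$ before ruin must, for some $j\in\{1,\dots,k\}$, go from its first visit to level $j\eps$ up to level $r$ without touching level $(j-1)\eps$. By translation along $\mu$ and \eqref{eq:reach}, each of these $k$ events has probability at most $C\omega$. This proves \eqref{eq:sub} in this case.

If $k\eps>r/2$, let $k_0=1\vee\lfloor r/(2\eps)\rfloor\le k$. Then \eqref{eq:sub} holds for $k_0$, and $k_0\eps\ge r/4$. Hence $1\lesssim k_0\omega\le k\omega$.
\end{proof}

Call $K$ {\it polyhedral} if it is a finite union of finite intersections of closed half-spaces. At each boundary point, $\Sigma^{-1/2}K$ has a tangent cone. The positive harmonic function in that cone with zero boundary values is homogeneous, of some degree $\kappa(\xi)>0$. Only finitely many cones occur. Let $\kappa$ be the least of these degrees.

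\begin{corollary}\label{cor:poly}
For a polyhedral solvency rule and fixed $T\in(0,\infty]$,
\[
\sup_{x}\big|\psi_n(T,x)-\psi_D(T,x)\big|\asymp n^{-\kappa/2}\qquad\text{as }n\to\infty,
\]
with constants that also depend on $K$ and $T$. Moreover, $\kappa\le1$, with equality if and only if $K$ is convex.
\end{corollary}

\begin{proof}
By \eqref{eq:reach}, $u(T,\cdot)\asymp u(\infty,\cdot)$, so we may take $T=\infty$. Given $\xi\in\partial K$, let $0=d_1\le\dots\le d_m$ be its distances to the hyperplanes that define $K$, and let $d_{m+1}=\infty$. There are finitely many hyperplanes. So if $d_k$ is small enough, the $k$ nearest ones have a common point $\xi_k$ with $|\xi_k-\xi|\lesssim d_k$. Inside $B(\xi,d_{k+1})$, the set $K$ coincides with a cone with apex $\xi_k$.

For large $C$, the boundary Harnack inequality \eqref{eq:BH} in that cone shows that $u(\xi+\rho\mu)/\rho^{\kappa(\xi_k)}$ varies by a bounded factor over the range
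\[
Cd_k\le\rho\le(d_{k+1}\wedge1)/C .
\]
The values of $\rho\in(0,1]$ outside these $m$ ranges have bounded logarithmic length, and Lemma \ref{lem:basic}(a) covers them. Hence $u(\xi+\eps\mu)\lesssim\eps^\kappa$ uniformly in $\xi$. The reverse bound holds at a point with $\kappa(\xi)=\kappa$. Now apply Theorem \ref{thm:order}.

Inside a facet, $\kappa(\xi)=1$. If $K$ is convex, every tangent cone lies in a half-space, so $\kappa(\xi)\ge1$. In general, $K$ is the epigraph of a continuous piecewise affine function. If that function is convex across every ridge, it is convex along generic lines, and hence convex. So a non-convex $K$ has a ridge with opening angle $\vartheta>\pi$, where $\kappa(\xi)=\pi/\vartheta<1$.
\end{proof}

\begin{example}\rm
Simultaneous ruin corresponds to $K=\{x:\max_jx_j\ge0\}$. For two lines, let $\varrho=\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}$. Then $\Sigma^{-1/2}K$ is a wedge of angle $\pi+\arccos\varrho$, and
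\[
\sup_x|\psi_n-\psi_D|\asymp n^{-\pi/(2\pi+2\arccos\varrho)} .
\]
For independent lines, this is $n^{-1/3}$, even if the claims are bounded or exponential.

For $d$ independent lines, $\kappa(0)(\kappa(0)+d-2)$ is the first Dirichlet eigenvalue of the unit sphere with the negative orthant removed. The test function $1\wedge2|x^+|$ equals $1$ outside a set of exponentially small measure. So $\kappa\le Ce^{-cd}$, with absolute constants, and no power of $n$ is a valid uniform rate for every number of lines. \qed
\end{example}

At a fixed $x\in\Omega$, \eqref{eq:point} gives the order $n^{-1/2}$ for every rule. Our last theorem identifies the coefficient for ultimate ruin. With $u=\varphi_D(\infty,\cdot)$, define
\[
S(x)=\frac\la6\,\E\big[\partial_Y^3u(x)\big],\qquad q(m)=\frac{\E(m\cdot Y)^3}{3\,\E(m\cdot Y)^2}\quad(m\ne0).
\]

\begin{thm}\label{thm:corr}
Assume \eqref{eq:ass}. For every solvency rule $K$ and every $x$ in its interior, the three limits below exist and are finite, and
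\begin{align}
\lim_{n\to\infty}\sqrt n\,\big(\psi_n(\infty,x)-\psi_D(\infty,x)\big)
&=\lim_{r\downarrow0}\E_x\int_0^\tau(\eta_rS)(Z_s)\,ds\notag\\
&\quad-\lim_{r\downarrow0}\E_x\big[q\big(\nabla u(Z_{\tau_r})\big);\,\tau_r<\infty\big].\label{eq:corr}
\end{align}
\end{thm}

The proof is in Appendix \ref{app:B}. The first term accumulates skewness along the path, and the second accounts for the deficit at ruin. Only moments of $Y$ up to order three enter, and lattice claims are allowed.

\begin{example}\rm
For $d=1$ and $K=[0,\infty)$, we have $u=1-e^{-\gamma x}$ with $\gamma=2\mu/\Sigma$, and $G[e^{-\gamma x}]=xe^{-\gamma x}/\mu$. The limit in \eqref{eq:corr} is
\[
\frac{\gamma\,\E(Y^3)}{3\,\E(Y^2)}\,(\gamma x-1)e^{-\gamma x},\qquad x>0 .
\]
This agrees with the exponential and Gamma computations in Examples 3.1 and 3.2 of \cite{CY}. \qed
\end{example}

\section{Summary and future research}\label{sec:sum}

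For every solvency rule, the uniform error of the diffusion approximation has the order of the largest Brownian survival probability one claim size above the boundary. Re-entrant corners slow the convergence near the boundary. At a fixed interior surplus, the error remains $O(n^{-1/2})$, with leading term \eqref{eq:corr} for ultimate ruin.

We have not proved the analog of \eqref{eq:corr} for finite horizons, and we have not tracked how the constants depend on $d$. Controlled models, such as those with dynamic reinsurance in each line, also remain open. The cancellation in Lemma \ref{lem:cancel} uses constant coefficients, so those models will need a further idea.

\appendix

\section{Proof of Lemma \ref{lem:cancel}}\label{app:A}

We use the parabolic boundary Harnack inequality in the following form; see \cite[Chapter 5]{GS} and \cite{FGS}. Let $\Omega$ be the region above a Lipschitz graph. There is a positive harmonic function $U$ on $\Omega$ that vanishes continuously on $\partial\Omega$. There is also a constant $C_0$, depending only on $d$ and the Lipschitz constant, with this property. Let $y\in\Omega$, and let $f\ge0$ solve $\partial_sf=\frac12\Delta f$ in
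\[
(s-2R^2,s+2R^2)\times\big(\Omega\cap B(y,C_0R)\big)
\]
and vanish continuously on the part of the boundary in $\partial\Omega$. Then, for $|s'-s|\le R^2/2$ and $y',y''\in\Omega\cap B(y,R)$,
\begin{equation}\label{eq:BH}
\frac{f(s',y')}{U(y')}\le C_0\,\frac{f(s+R^2,y'')}{U(y'')} .
\end{equation}

By the usual iteration, there is $\alpha\in(0,1)$ such that the oscillation of $f/U$ on the cylinder of radius $\rho\le R/2$ about $(s,y)$ is at most $C(\rho/R)^\alpha f(s+R^2,y)/U(y)$. Apply the interior gradient estimate to the solution $f-(f(s,y)/U(y))U$ on a cylinder of radius $cz(y)$. For $z=z(y)\le2R$, this gives
\begin{equation}\label{eq:grad}
U\,\big|\nabla(f/U)\big|(s,y)\lesssim z^{-1}(z/R)^\alpha f(s+R^2,y).
\end{equation}
For $R\le1$, both estimates remain valid, with larger constants, for the equations $\partial_sf=\frac12\Delta f\pm\mu\cdot\nabla f$. To see this, apply them to $e^{\pm\mu\cdot y+|\mu|^2s/2}f$.

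Fix $(t,x)$ with $t$ finite; the case $t=\infty$ follows by dominated convergence. Let $\rho=c_1\ell(x)$, with $c_1$ small. If $r\ge\rho$, the lemma follows from $|D^3u|\lesssim u\ell^{-3}e^{-cz}$ by summing \eqref{eq:layer} over dyadic layers and adding \eqref{eq:far}. So let $r<\rho$, and put $\chi=\eta_r-\eta_\rho$. It remains to show that
\[
\big|G[\chi\,\partial_v^3u](t,x)\big|\lesssim H:=\frac{u(t,x)e^{-cz(x)}}{\ell(x)} .
\]

Let $p(s,y)$ be the density of $Z_s$ on $\{\tau>s\}$, extended by zero for $s\le0$. Away from $y=x$, it solves $\partial_sp=\frac12\Delta p-\mu\cdot\nabla p$ and vanishes on $\partial\Omega$. In the integrals below, $u$ stands for $u(t-s,y)$. The cancellation comes from the identity
\[
u\,\partial_v^3u=\partial_v\Big(u\,\partial_v^2u-\tfrac12(\partial_vu)^2\Big),
\]
in which the bracket is $O(u^2/z^2)$. Write $p\chi\,\partial_v^3u=(p\chi/u)\,u\,\partial_v^3u$ and integrate by parts in $y$. Since $u^2|\nabla(p/u)|\le uU|\nabla(p/U)|+pU|\nabla(u/U)|$, we obtain
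\begin{align*}
\big|G[\chi\,\partial_v^3u]\big|&\lesssim G\big[u\,|\nabla\chi|/z^2\big]\\
&\quad+\int_0^t\!\int_{0<z\le2\rho}z^{-2}\Big(uU|\nabla(p/U)|+pU|\nabla(u/U)|\Big)dy\,ds .
\end{align*}
The first term involves only the layers $A_r$ and $A_\rho$, so it is $O(H)$ by \eqref{eq:layer}.

Split the second term into the layers $\{r'\le z\le2r'\}$, with $r'=2^{-j}\rho$ and $j\ge0$. On each layer, use \eqref{eq:grad} with $R=\sqrt{r'\rho}$. If $c_1$ is small, the balls $B(y,C_0R)$ avoid $x$, and $\sqrt2R\le\ell(x)/5$. There are three contributions.

First, the term with $\nabla(p/U)$ is at most
\[
C(r'/R)^\alpha(r')^{-3}\,G[u\one_{A_{r'}}](t+R^2,x)\lesssim2^{-j\alpha/2}H,
\]
by \eqref{eq:layer} and the monotonicity of $u$ in $t$.

Second, where $t-s>2R^2$, \eqref{eq:grad} applies to $u$. By monotonicity in time, it gives $U|\nabla(u/U)|\lesssim(r'/R)^\alpha u/r'$. This part is also $O(2^{-j\alpha/2}H)$.

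Third, where $t-s\le2R^2$, use $U|\nabla(u/U)|\lesssim u/r'$ together with \eqref{eq:late}. This part is at most $C(R/\ell(x))H\lesssim2^{-j/2}H$.

Summing over $j$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:corr}}\label{app:B}

In this appendix $t=\infty$, and $x\in\Omega$ is fixed. Estimates at the point $x$ may depend on $x$.

\medskip\noindent{\it Step 1: A square-function estimate.}
Let $h=\mu\cdot\nabla u$. It is a positive solution of $\cL h=0$, and $|\nabla u|\asymp h$ because $u$ is nondecreasing. By Harnack's inequality and interior estimates, $|D^{k+1}u|\lesssim h\ell^{-k}$. Lemma \ref{lem:basic}(c) gives
\begin{equation}\label{eq:decay}
u(y)\le(1-c)\,u\big(y+z(y)\mu\big),\qquad 0<z(y)\le1 .
\end{equation}
Together with Harnack's inequality for $h$, this shows that $h\asymp u/z$ for $z\le1$, a relation familiar from Caffarelli \cite{C}.

Put $Q=h+|D^2u|^2/h$ and $\Pi=GQ$. We claim that
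\begin{equation}\label{eq:Pi}
\Pi\lesssim u/\ell .
\end{equation}
Let $V=\nabla u/h$, so that $|V|\asymp1$ and $D^2u=h\nabla V+V\otimes\nabla h$. The symmetry of $D^2u$ bounds the component of $\nabla h$ orthogonal to $V$ by $Ch|\nabla V|$. The equation $\Delta u=-2h$ bounds the parallel component by $Ch(1+|\nabla V|)$. Hence $Q\lesssim h+h|\nabla V|^2$.

Now $h|\nabla V|^2=\cL(|\nabla u|^2/h)$ and $0\le|\nabla u|^2/h\lesssim h$. Dynkin's formula on an exhaustion of $\Omega$ therefore gives $G[h|\nabla V|^2]\lesssim h$. Also, $Gh\lesssim u$ by Lemma \ref{lem:green}. This proves \eqref{eq:Pi}.

\medskip\noindent{\it Step 2: The limits on the right of \eqref{eq:corr} exist.}
The function $q$ is smooth and homogeneous of degree one, so
\[
|\cL(q(\nabla u))|\lesssim|D^2u|^2/h\le Q .
\]
By Dynkin's formula and \eqref{eq:Pi}, the second limit exists and equals
\begin{equation}\label{eq:second}
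q(\nabla u(x))+G\big[\cL(q(\nabla u))\big](x).
\end{equation}

For the first limit, fix a unit vector $v$. Define
\[
\Gamma=\tfrac12(\partial_vu)^2v,\qquad\beta=\frac{\Gamma\cdot\nabla u}{|\nabla u|^2},\qquad
\Xi=\beta I+\frac{\Gamma\,\nabla u^\top-\nabla u\,\Gamma^\top}{|\nabla u|^2},
\]
and let $\Psi_j=\sum_i\partial_i\Xi_{ij}$. Then $\Gamma=\Xi\nabla u$. Because $\Xi-\beta I$ is antisymmetric,
\[
\partial_vu\,\partial_v^2u=\operatorname{div}\Gamma=\Psi\cdot\nabla u+\beta\Delta u,\qquad\operatorname{div}\Psi=\Delta\beta .
\]
It follows that
\begin{equation}\label{eq:div}
u\,\partial_v^3u=\operatorname{div}\big(u\,(v\,\partial_v^2u-\Psi)\big)+u\Delta\beta-\beta\Delta u .
\end{equation}
By homogeneity and $\Delta u=-2h$, we have $|\Psi|\lesssim|D^2u|$, $|\Delta\beta|\lesssim Q$, and $|\beta\Delta u|\lesssim h^2$.

Let $g(y)=\int_0^\infty p(s,y)\,ds$ be the Green function with pole $x$. By \eqref{eq:grad}, $u|\nabla(g/u)|\lesssim z^{\alpha-1}g$ for small $z$. For small $r<r'$, put $\chi=\eta_r-\eta_{r'}$. Multiply \eqref{eq:div} by $\chi g/u$ and integrate by parts. At $x$, this gives
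\[
\big|G[\chi\,\partial_v^3u]\big|\lesssim G\big[(uz^{\alpha-3}+Q)\one_{\{z\le2r'\}}\big]+G\big[|D^2u|\,|\nabla\chi|\big].
\]
The first term tends to $0$ with $r'$, by \eqref{eq:layer} and \eqref{eq:Pi}. By Cauchy-Schwarz, the square of the second is at most
\[
G[Q\one_{\{z\le2r'\}}]\cdot G[h|\nabla\chi|^2].
\]
Here the first factor tends to $0$, and the second is bounded by \eqref{eq:layer}. So $G[\eta_r\partial_v^3u](x)$ converges as $r\downarrow0$. Lemma \ref{lem:cancel} and dominated convergence now show that the first limit in \eqref{eq:corr} exists.

\medskip\noindent{\it Step 3: Reduction to the boundary layer.}
Fix $L\ge L_0$, and let $a=L\eps$. The ratio
\[
\iota(L):=\eps_a/\eps=\la\E\big[|Y|^3(1\wedge|Y|/L)\big]+1/L
\]
does not depend on $n$, and it tends to $0$ as $L\to\infty$. The constants in Steps 3 and 4 do not depend on $L$. With $w$ as in \eqref{eq:w}, define
\[
\widetilde w=\eps\,G\big[\eta_a\cL(q(\nabla u))\big],\qquad
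k=\eps\,\eta_a\,q(\nabla u)+\widetilde w,\qquad
E_n=\varphi_n-u-w-k .
\]
By Step 2 and dominated convergence, $-w(x)/\eps$ tends to the first limit on the right of \eqref{eq:corr}, and $k(x)/\eps$ tends to \eqref{eq:second}. So it suffices to prove that
\begin{equation}\label{eq:goal}
\lim_{L\to\infty}\limsup_{n\to\infty}|E_n(x)|/\eps=0 .
\end{equation}

Combining \eqref{eq:Pi} and \eqref{eq:far} with the strong Markov property at the levels $a$ and $1$ gives $G[\eta_aQ]\lesssim ue^{-cz}/(z\vee a)$. So $k$ has size $C\eps$ by \eqref{eq:size}. Also, $\cL k=0$ for $z>2a$. Proposition \ref{prop:w} and \eqref{eq:R} give $|\cA(u+w+k)|\lesssim M$ there.

Let $\sigma=\inf\{s:z(X_s)<4a\}$. The process $\varphi_n(X_{s\wedge\sigma})$ is a martingale. Moreover, $z(X_s)\to\infty$ almost surely, and $E_n\to0$ as $z\to\infty$. Lemma \ref{lem:comp} and Proposition \ref{prop:W}, with $T\to\infty$, give
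\[
|E_n(x)|\lesssim\eps_a+\E_x\big[|E_n(X_\sigma)|;\,\sigma<\infty\big].
\]

If $z(X_\sigma)<2a$, the last claim had size at least $z(X_{\sigma-})/(2\Lambda)$. Also, $|E_n(X_\sigma)|\lesssim u(X_{\sigma-})$ by Theorem \ref{thm:point}. By the compensation formula, this event contributes at most $C\,\E_x\int_0^\sigma M\,ds\lesssim\eps_a$. Let $\mathcal S=\{2a\le z\le4a\}$. We have shown that
\begin{equation}\label{eq:red}
|E_n(x)|\lesssim\eps\,\iota(L)+\E_x\big[|E_n(X_\sigma)|;\,X_\sigma\in\mathcal S\big].
\end{equation}
On $\mathcal S$, Theorem \ref{thm:point} gives $|E_n|\lesssim\eps h$.

\medskip\noindent{\it Step 4: Rough parts of the boundary carry little weight.}
Suppose that $\cL f=0$ and $0\le f\le h$ on $\{z>a/2\}$. Then $\eta_af$ has size $C$. So \eqref{eq:R} and Lemma \ref{lem:comp} give
\begin{equation}\label{eq:transfer}
\E_x\big[f(X_\sigma);\,X_\sigma\in\mathcal S\big]\le f(x)+C\iota(L).
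\end{equation}

Because $\Pi(x)<\infty$, we have $\E_x[\Pi(Z_{\tau_r});\tau_r<\infty]\to0$ as $r\downarrow0$. Hence we can choose $\gamma_n\to0$ so slowly that
\[
f_n(y)=\E_y\big[\big(h\wedge(\Pi/\gamma_n)\big)(Z_{\tau_{a/2}});\,\tau_{a/2}<\infty\big]
\]
satisfies $f_n(x)\to0$. There is a constant $C_3$ such that, from any $y\in\mathcal S$, the diffusion first hits the level $a/2$ within distance $C_3a$ of $y$ with probability at least $c$.

Call $y\in\mathcal S$ {\it flat} if some $y'$ with $z(y')=a/2$ and $|y'-y|\le C_3a$ has $\Pi(y')\le\gamma_nh(y')$. At all other points of $\mathcal S$, we have $f_n\gtrsim h$. Let $\epsilon_n$ be the supremum of $|E_n|/(\eps h)$ over the flat points. Using \eqref{eq:transfer} for $f=f_n$ and for $f=h$ in \eqref{eq:red} gives
\begin{equation}\label{eq:red2}
\limsup_{n\to\infty}|E_n(x)|/\eps\lesssim\iota(L)+\limsup_{n\to\infty}\epsilon_n .
\end{equation}

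\medskip\noindent{\it Step 5: Flat points.}
Keep $L$ fixed. Take any sequence of flat points $y_n$, and let $\xi_n=y_n-z(y_n)\mu$. Rescale by setting
\[
\hat z(y)=\frac{z(\xi_n+\eps y)}{\eps},\qquad\hat f(y)=\frac{f(\xi_n+\eps y)}{\eps\,h(y_n)}\quad\text{for }f=u,\ \varphi_n,\ w,\ \widetilde w .
\]
Along a subsequence, $(y_n-\xi_n)/\eps\to s_*\mu$ with $s_*\in[2L,4L]$, and $\hat z\to z_\infty$ locally uniformly. By Lemma \ref{lem:basic}(a) and \eqref{eq:decay}, we may also assume that $\hat u\to u_\infty$ locally uniformly. The convergence holds with all derivatives in $\{z_\infty>0\}$, where $u_\infty$ is harmonic, and $u_\infty$ vanishes elsewhere.

For the points $y'_n$ in the definition of flatness,
\[
\gamma_nh(y'_n)\ge\Pi(y_n')\gtrsim a^{2-d}\int_{B(y_n',ca)}|D^2u|^2/h .
\]
So $D^2u_\infty$ vanishes on a ball, and hence on the connected set $\{z_\infty>0\}$. Our normalization gives $\mu\cdot\nabla u_\infty=1$. It follows that
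\[
z_\infty(y)=m\cdot y,\qquad u_\infty(y)=(m\cdot y)^+,
\]
for some $m$ in the compact set $\mathcal N=\{m:m\cdot\mu=1,\ m\cdot y\ge0\text{ for all }y\succeq0\}$.

The rescaled versions of $w$ and $\widetilde w$ are bounded by $C\hat u/(\hat z\vee L)$. Their sources are supported in $\{\hat z\ge L\}$ and tend to zero locally uniformly, because $D^2\hat u$ and $D^3\hat u$ do. Any limit is thus a bounded harmonic function in a half-space with zero boundary values, so it is zero. Since $\nabla u(y_n)/h(y_n)\to m$,
\begin{equation}\label{eq:flat}
\frac{(u+w+k)(y_n)}{\eps\,h(y_n)}\longrightarrow s_*+q(m).
\end{equation}

It remains to find the limit of $\hat\varphi_n$. The process $(X_{s/n}-\xi_n)/\eps$ has the unscaled claims and premium rate $\la\E Y+\eps\mu$. Using the same claims for all $n$, it converges to a process $X^0$ with zero loading, started at $s_*\mu$. Let $\tau^0$ be the first time that $m\cdot X^0<0$. It is almost surely finite.

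Fix a time $s$. The minimum of $m\cdot X^0$ on $[0,s]$ is almost surely nonzero, because claim times have continuous laws. So the indicators of survival up to time $s$ converge almost surely. By Theorem \ref{thm:point}, on $\{\hat z\ge0\}$,
\[
|\hat\varphi_n-\hat u|\le C\,\frac{\hat u(\cdot+\mu)}{\hat z+1},
\]
and the right side tends to $C$ locally uniformly. The values of $\hat\varphi_n$ at time $s$ are uniformly bounded, because $\hat\varphi_n$ is nondecreasing and claims are nonnegative. The Markov property at time $s$ now gives
\[
\limsup_n\Big|\frac{\varphi_n(y_n)}{\eps\,h(y_n)}-\E\big[m\cdot X^0_s;\,\tau^0>s\big]\Big|\le C\,\pr(\tau^0>s).
\]
Let $s\to\infty$. By optional stopping, the expectation tends to $s_*+\delta_m(s_*)$, in which $\delta_m(s_*)=-\E[m\cdot X^0_{\tau^0}]$ is the mean deficit at ruin. Together with \eqref{eq:flat}, this proves
\begin{equation}\label{eq:last}
\limsup_{n\to\infty}\epsilon_n\le\sup_{m\in\mathcal N}\ \sup_{s\ge2L}|\delta_m(s)-q(m)| .
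\end{equation}

Finally, the deficit is the overshoot of a renewal process whose steps, the ladder heights, have density $\pr(m\cdot Y>\cdot)/\E(m\cdot Y)$; see \cite{AA}. The mean of the stationary overshoot is therefore $q(m)$. Uniformly in $m\in\mathcal N$, these densities are bounded below on an interval $[0,c]$. Their tails are dominated by a multiple of $\E(C|Y|-\cdot)^+$, and $\E|Y|^3<\infty$. So the overshoots are uniformly integrable over $m$ and over the level. The coupling of a spread-out renewal process with its stationary version \cite[Section VII.2]{A03} then gives $\delta_m(s)\to q(m)$ as $s\to\infty$, uniformly on $\mathcal N$. Thus \eqref{eq:red2} and \eqref{eq:last} imply \eqref{eq:goal}. \qed

\end{document}
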